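\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}

\begin{document}
\title{The Limit of Second Chances: Tight Approximation for Personalized Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Approximation for Personalized Submodular Maximization}
\institute{}
\maketitle

\begin{abstract}
In personalized submodular maximization, we prepare two sets of at most $k$ items for $m$ users with monotone submodular utilities. Each user takes the set it prefers, and the goal is to maximize the total utility. Yuan and Tang introduced this problem and gave a sampling algorithm whose approximation guarantee tends to $(1-1/\ee)/2\approx 0.316$ as $m$ grows. We show that the approximation threshold is exactly $1-\ee^{-1/2}\approx 0.393$. With $T$ partitions of the users, our algorithm achieves the ratio $1-\ee^{-1/2}+\Omega(\min\{1,\sqrt{\log(2T)/m}\})$. Conversely, exceeding $1-\ee^{-1/2}$ by any constant is NP-hard, even for explicitly given weighted coverage functions. Under the Exponential Time Hypothesis, doing so takes time $2^{m^{1-o(1)}}$, and the best polynomial-time ratio is $1-\ee^{-1/2}+m^{-\Theta(1)}$. All of these results extend to any fixed number $l\geq2$ of candidates, with threshold $1-\ee^{-1/l}$.
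\end{abstract}

\section{Introduction}
Submodular functions describe utilities with diminishing returns. When a system serves many types of users, each type has its own utility, so the input is a list of monotone submodular functions $f_1,\cdots,f_m:2^\Omega\rightarrow\mathbb{R}_{\geq0}$. Storing a separate solution for every type is expensive, while a common solution ignores the differences between types. Yuan and Tang \cite{yuan} proposed a compromise in which two candidates are stored and each user receives the better one:
\[
\max_{S_1,S_2\subseteq\Omega:\ |S_1|,|S_2|\leq k}\ \sum_{i\in[m]}\max\{f_i(S_1),f_i(S_2)\}.
\]
For constant $m$, they obtain the ratio $1-1/\ee$ by trying every partition of the users into two groups. For large $m$, they try $T$ random partitions, and their main theorem states the ratio
\begin{equation}\label{eq:old}
\max\Big\{\frac12,\ \Big(1-\big(\tfrac12+\epsilon\tfrac{\ee}{\pi}\big)^T\Big)\Big(\frac12+\frac{\epsilon}{\sqrt m}\Big)\Big\}\cdot\Big(1-\frac1\ee\Big).
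\end{equation}
For all $T$ and $\epsilon\geq0$, this is at most $(\frac12+\frac{\pi}{2\ee\sqrt m})(1-1/\ee)$, which tends to about $0.316$.

In this paper, we raise the leading constant to $1-\ee^{-1/2}$ and prove that it cannot be raised further unless $\mathrm{P}=\mathrm{NP}$. On the algorithmic side, $T$ partitions give the ratio
\begin{equation}\label{eq:new}
(1-\ee^{-1/2})\Big(1+\frac{1}{13\sqrt{\lceil m/b\rceil}}\Big),\qquad b=\min\{m,\,1+\lfloor\log_2T\rfloor\}
\end{equation}
(Theorem \ref{thm:alg}). The constant $1-\ee^{-1/2}$ alone exceeds (\ref{eq:old}) for every $m\geq23$ and every $T$, and it follows from a short greedy argument. The second term needs a new step, in which we compare partial greedy solutions and complete the most promising combination. This term grows like $\sqrt{\log T}$, so a small constant gain $\epsilon$ costs $2^{O(\epsilon^2m)}$ partitions.

On the hardness side, we prove that every constant gain over $1-\ee^{-1/2}$ is NP-hard (Theorem \ref{thm:hard}). Under the Exponential Time Hypothesis (ETH), a constant gain needs time nearly exponential in $m$, and the gain of a polynomial-time algorithm must decay polynomially in $m$, as it does in (\ref{eq:new}). The proofs are no longer for $l$ candidates than for two, so we give them for general $l$.

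\subsection{Related Work}
For a single monotone submodular function and a cardinality constraint, the greedy algorithm has ratio $1-1/\ee$ \cite{nwf}, and Feige \cite{feige98} showed that this is optimal for coverage functions unless $\mathrm{P}=\mathrm{NP}$. This is the case $l=1$ of our problem. The closest work to ours is \cite{yuan}, and (\ref{eq:old}) is the best earlier guarantee for large $m$ that we know of. We take from that paper the idea of optimizing over the groups of a random partition and appealing to anti-concentration. Our anti-concentration estimate uses the fourth moment method \cite{berger}. Gaining a factor $\sqrt{\log T}$ from $T$ sign patterns is familiar from norm maximization, see for example \cite{khotnaor}.

With additive utilities, the problem is the catalog segmentation problem of Kleinberg, Papadimitriou and Raghavan \cite{kpr}. For two catalogs the ratio $1/2$ is immediate, and Dodis, Guruswami and Khanna \cite{dgk} improve it when there are at most $2k$ items. Feige \cite{feige02} excludes an approximation scheme under an assumption on random 3SAT, and Saket \cite{saket} does so assuming that NP has no randomized subexponential algorithms. Hardness results for additive utilities cannot go below $1/2$, so they cannot reach our threshold. Drygala et al.\ \cite{portfolio} study a stochastic version with additive utilities and independent item values. Two-stage submodular maximization \cite{twostage} has a similar motivation, but there the users choose their own subsets of a reduced ground set.

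Our reduction starts from the Label Cover instances of Moshkovitz and Raz \cite{mr} and uses the partition gadget of \cite{feige98}. It also groups vertices into tuples, which is a form of the concatenation used to fortify projection games \cite{fort,bsvv}. We combine these tools with users indexed by colorings of the label set. On unsatisfiable instances, we then bound the utility of each candidate for almost every user, which is what allows us to control a maximum over several candidates.

\section{Problem Formulation}
Let $\Omega$ be a set of $n$ items, and let $k\geq1$ and $l\geq2$ be integers. The functions $f_1,\cdots,f_m:2^\Omega\rightarrow\mathbb{R}_{\geq0}$ are monotone and submodular. That is, the marginal gain $f_i(S\cup\{x\})-f_i(S)$ is nonnegative and does not increase as $S$ grows. Our algorithms access them through value queries. For any list of sets, write
\[
\Phi(S_1,S_2,\cdots)=\sum_{i\in[m]}\max_j f_i(S_j).
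\]
We study the following problem, of which $l=2$ is the main case.
\begin{center}
\fbox{\begin{minipage}{0.7\textwidth}
$\textbf{P.0}$\quad $\max_{S_1,\cdots,S_l\subseteq\Omega}\ \Phi(S_1,\cdots,S_l)$\\
subject to $|S_j|\leq k$ for all $j\in[l]$.
\end{minipage}}
\end{center}

Fix an optimal solution $(O_1,\cdots,O_l)$, of value $\OPT$. Let $\sigma^*(i)$ be the index of a best set for user $i$ in this solution, and let $w_i=f_i(O_{\sigma^*(i)})$, so that $\sum_iw_i=\OPT$. Indices of candidates are added modulo $l$. We write $a^+=\max\{a,0\}$ and
\[
F=\sum_{i\in[m]}f_i,\qquad q=1-\frac1{lk},\qquad \rho=1-q^k.
\]
Note that $\rho\geq1-\ee^{-1/l}$, and that $q^k\geq1-1/l\geq1/2$ by Bernoulli's inequality.

The \emph{greedy chain} of a monotone submodular function $H$ is the sequence $Z_0=\emptyset,Z_1,Z_2,\cdots$ in which $Z_{t+1}=Z_t\cup\{x\}$ for an item $x\in\Omega$ that maximizes $H(Z_t\cup\{x\})$. Ties are broken by a fixed rule. By submodularity, every set $O$ with at most $a$ items satisfies the standard inequality \cite{nwf}
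\begin{equation}\label{eq:greedy}
H(Z_{t+1})-H(Z_t)\geq\frac{H(Z_t\cup O)-H(Z_t)}{a}.
\end{equation}

A \emph{weighted coverage function} is given by a finite universe with nonnegative rational weights and a subset of the universe for each item. Its value on $S$ is the weight of the union of the subsets of the items in $S$. Such a function is monotone and submodular.

\section{Algorithm Design without Sampling}
We begin with a procedure that extends a partial solution to a full one (Algorithm \ref{alg:complete}). It attaches each user to its favorite partial set, and then adds the same items to all of the sets.

\begin{algorithm}[hptb]
\caption{\textsf{Complete}$(X_1,\cdots,X_l;t)$, for sets of size at most $t\leq k$}
\label{alg:complete}
\begin{algorithmic}[1]
\STATE For each $i\in[m]$, choose $j(i)\in\arg\max_jf_i(X_j)$
\STATE Define $H(Z)=\sum_{i\in[m]}f_i(X_{j(i)}\cup Z)$
\STATE Compute the greedy chain $Z_0,\cdots,Z_{k-t}$ of $H$
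\RETURN $(X_1\cup Z_{k-t},\cdots,X_l\cup Z_{k-t})$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:complete}
In Algorithm \ref{alg:complete}, for $0\leq a<k-t$ we have
\begin{equation}\label{eq:contract}
\OPT-H(Z_{a+1})\leq q\,(\OPT-H(Z_a)).
\end{equation}
The output is feasible and has value at least $\OPT-q^{k-t}(\OPT-\Phi(X_1,\cdots,X_l))$.
\end{lemma}
\emph{Proof:} The function $H$ is monotone and submodular. The set $O=O_1\cup\cdots\cup O_l$ has at most $lk$ items, and monotonicity gives $H(Z_a\cup O)\geq\sum_iw_i=\OPT$. Hence (\ref{eq:greedy}) implies (\ref{eq:contract}). Each output set has at most $t+(k-t)$ items. The value of the output is at least $H(Z_{k-t})$, and $H(Z_0)=\Phi(X_1,\cdots,X_l)$. Applying (\ref{eq:contract}) $k-t$ times gives the bound. $\Box$

\medskip
Let $G_0,\cdots,G_k$ denote the greedy chain of $F$. If $t=0$ and all $X_j$ are empty, then $H=F$, and Lemma \ref{lem:complete} is the classical bound for $k$ greedy steps measured against a set of $lk$ items. This gives our first guarantee.

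\begin{theorem}\label{thm:base}
The solution $(G_k,\cdots,G_k)$ is computed with $O(mnk)$ value queries and has value at least $\rho\,\OPT\geq(1-\ee^{-1/l})\OPT$.
\end{theorem}

\section{Algorithm Design with Sampling}
We now use partitions of the users to improve on Theorem \ref{thm:base}. A partition that is correlated with $\sigma^*$ gives the greedy chains of its groups an initial advantage. This advantage can fade, since the correctly placed users may be the first to see diminishing returns. In that case, however, some partial set $C$ of a group is much better than $G_t$ for some of the users. Offering both $C$ and $G_t$ is then better than offering $G_t$ alone, and Algorithm \ref{alg:complete} preserves at least half of this gain.

Algorithm \ref{alg:main} covers both cases. It draws one random assignment of users to groups, and generates its partitions by shifting that assignment separately on $b$ blocks of users. It examines $l^{b-1}\leq T$ partitions and makes $O(Tmk(n+l))$ value queries.

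\begin{algorithm}[hptb]
\caption{\textsf{Sample-and-Complete Algorithm}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute the greedy chain $G_0,\cdots,G_k$ of $F$, and set $\mathcal{L}\leftarrow\{(G_k,\cdots,G_k)\}$
\STATE $b\leftarrow\min\{m,1+\lfloor\log_lT\rfloor\}$, $M\leftarrow\lceil m/b\rceil$
\STATE Split $[m]$ into fixed blocks $B_1,\cdots,B_b$ of size at most $M$
\STATE Draw $\xi_1,\cdots,\xi_m\in[l]$ independently and uniformly
\FOR{$y\in[l]^b$ with $y_1=l$}
\STATE Define $\sigma_y(i)=\xi_i+y_a$ for $a\in[b]$ and $i\in B_a$
\FOR{$j\in[l]$}
\STATE Compute the greedy chain $C_{j,0},\cdots,C_{j,k}$ of $F_j=\sum_{i:\sigma_y(i)=j}f_i$
\STATE Record the pairs $(C_{j,t},t)$ for $0\leq t<k$
\ENDFOR
\STATE Add $(C_{1,k},\cdots,C_{l,k})$ to $\mathcal{L}$
\ENDFOR
\STATE Choose a recorded pair $(C,t)$ that maximizes $\sum_{i\in[m]}(f_i(C)-f_i(G_t))^+$
\STATE Add \textsf{Complete}$(C,G_t,\cdots,G_t;t)$ to $\mathcal{L}$
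\RETURN a solution in $\mathcal{L}$ with the largest value of $\Phi$
\end{algorithmic}
\end{algorithm}

Let $\ALG$ be the value of the output. Let $D$ be the maximum of $\sum_i(f_i(C)-f_i(G_t))^+$ over the recorded pairs. Define
\[
\eta=\ALG-\rho\,\OPT,\quad s_t=F(G_t)-(1-q^t)\OPT,\quad r_i=w_i-\frac1k\sum_{t=0}^{k-1}f_i(G_t).
\]
Our aim is a lower bound on $\E[\eta]$. The numbers $s_t$ and $r_i$ do not depend on the random choices, and $r_i$ may be negative. The next two lemmas hold for every outcome of $\xi$.

\begin{lemma}\label{lem:slack}
We have $0\leq s_t\leq2\eta$ for $0\leq t\leq k$, and $D\leq2\eta$.
\end{lemma}
\emph{Proof:} We have $s_0=F(\emptyset)\geq0$, and (\ref{eq:contract}) with $H=F$ gives $s_{t+1}\geq qs_t$. Thus $s_t\geq0$. Since $(G_k,\cdots,G_k)\in\mathcal{L}$, we get $\eta\geq s_k\geq q^{k-t}s_t\geq s_t/2$.

The chosen pair $(C,t)$ satisfies $\Phi(C,G_t,\cdots,G_t)=F(G_t)+D$. By Lemma \ref{lem:complete},
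\[
\ALG\geq\OPT-q^{k-t}(q^t\OPT-s_t-D)\geq\rho\,\OPT+D/2.
\]
Hence $D\leq2\eta$. $\Box$

\begin{lemma}\label{lem:agree}
Let $W=\max_{y\in[l]^b}\sum_{i:\sigma_y(i)=\sigma^*(i)}r_i$. Then $\ALG\geq W-lD$.
\end{lemma}
\emph{Proof:} Fix any $y\in[l]^b$. Adding a common value to all coordinates of $y$ only renames the groups. Therefore, even if $y_1\neq l$, the algorithm computes and records the greedy chains $C_{j,t}$ of the groups of $\sigma_y$, and $\ALG\geq\sum_jF_j(C_{j,k})$.

Let $I_j=\{i\mid\sigma_y(i)=\sigma^*(i)=j\}$. For $0\leq t<k$,
\begin{align*}
k\big(F_j(C_{j,t+1})-F_j(C_{j,t})\big)&\geq F_j(C_{j,t}\cup O_j)-F_j(C_{j,t})\\
&\geq\sum_{i\in I_j}\big(w_i-f_i(C_{j,t})\big)\\
&\geq\sum_{i\in I_j}\big(w_i-f_i(G_t)\big)-D.
\end{align*}
The first inequality is (\ref{eq:greedy}). The second uses monotonicity, both to drop the users outside $I_j$ and to get $f_i(C_{j,t}\cup O_j)\geq w_i$ for $i\in I_j$. The third holds because $(C_{j,t},t)$ is recorded. Summing over $t$, dividing by $k$ and using $F_j(\emptyset)\geq0$, we obtain $F_j(C_{j,k})\geq\sum_{i\in I_j}r_i-D$. Summing over $j$ proves the lemma. $\Box$

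\begin{lemma}\label{lem:anti}
With $\delta=\frac{1}{2\sqrt M}$, we have $\E[W]\geq\frac{1+\delta}{l}\sum_{i\in[m]}r_i$.
\end{lemma}
\emph{Proof:} For a block $B$ and a shift $j\in[l]$, let
\[
X_{B,j}=\sum_{i\in B}r_i\Big(\mathbf{1}[\xi_i+j=\sigma^*(i)]-\frac1l\Big).
\]
The shifts of different blocks are chosen separately, so
\begin{equation}\label{eq:W}
W=\frac1l\sum_{i\in[m]}r_i+\sum_B\max_jX_{B,j}.
\end{equation}
Fix $B$, and put $X=X_{B,1}$, $Q=\sum_{i\in B}r_i^2$ and $\tau=(l-1)/l^2\leq1/4$. Each centered indicator has variance $\tau$ and fourth moment at most $\tau$. Thus $\E[X]=0$, $\E[X^2]=\tau Q$, and
\[
\E[X^4]\leq\tau\sum_{i\in B}r_i^4+3\tau^2\sum_{i,i'\in B:\,i\neq i'}r_i^2r_{i'}^2\leq\tau Q^2.
\]
H\"older's inequality $\E[X^2]\leq(\E|X|)^{2/3}(\E[X^4])^{1/3}$ now gives $\E|X|\geq\tau\sqrt Q$.

Since $\sum_jX_{B,j}=0$, we have $\max_jX_{B,j}\geq X^++(-X)^+/(l-1)$. Both $X^+$ and $(-X)^+$ have mean $\E|X|/2$. Therefore
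\[
\E[\max_jX_{B,j}]\geq\frac{l}{2(l-1)}\,\tau\sqrt Q=\frac{\sqrt Q}{2l}\geq\frac{\delta}{l}\sum_{i\in B}r_i,
\]
where the last step is the Cauchy--Schwarz inequality with $|B|\leq M$. Substituting into (\ref{eq:W}) proves the lemma. $\Box$

\medskip
Together, the three lemmas give our main algorithmic result. For $l=2$ it is the bound (\ref{eq:new}).

\begin{theorem}\label{thm:alg}
For every $T\geq1$, Algorithm \ref{alg:main} returns a feasible solution of $\textbf{P.0}$ with
\[
\E[\ALG]\geq(1-\ee^{-1/l})\Big(1+\frac{1}{(4l+5)\sqrt{\lceil m/b\rceil}}\Big)\OPT,
\]
where $b=\min\{m,1+\lfloor\log_lT\rfloor\}$.
\end{theorem}
\emph{Proof:} Let $\bar\eta=\E[\eta]$. Lemma \ref{lem:slack} gives $0\leq s_t\leq2\bar\eta$ and $\E[D]\leq2\bar\eta$. Because $\frac1k\sum_{t=0}^{k-1}q^t=l\rho$,
\[
\sum_{i\in[m]}r_i=\frac1k\sum_{t=0}^{k-1}(q^t\OPT-s_t)\geq l\rho\,\OPT-2\bar\eta.
\]
By Lemmas \ref{lem:agree} and \ref{lem:anti},
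\[
\rho\,\OPT+\bar\eta=\E[\ALG]\geq(1+\delta)\rho\,\OPT-\frac{2(1+\delta)}{l}\,\bar\eta-2l\bar\eta.
\]
As $\delta\leq1/2$ and $l\geq2$, we have $2(1+\delta)/l\leq3/2$. Hence $(2l+5/2)\bar\eta\geq\delta\rho\,\OPT$, that is, $\bar\eta\geq\rho\,\OPT/((4l+5)\sqrt M)$. The theorem follows from $\rho\geq1-\ee^{-1/l}$. $\Box$

\medskip
For fixed $l$, the choice $T=m$ gives the ratio $1-\ee^{-1/l}+\Omega(\sqrt{\log m/m})$ in polynomial time. For sufficiently small $\epsilon>0$, a choice $T=2^{O(\epsilon^2m)}$ gives $1-\ee^{-1/l}+\epsilon$. Once $T\geq l^{m-1}$, every partition is examined, so the algorithm also inherits the ratio $1-1/\ee$ of the enumeration algorithm of \cite{yuan}.

The proof uses only 4-wise independence of the $\xi_i$. For fixed $l$, such variables have an explicit sample space of size polynomial in $m$: use random polynomials of degree at most three over finite fields, one for each prime factor of $l$ counted with multiplicity (cf.\ \cite{abi}). Trying the whole space makes the algorithm deterministic at a polynomial extra cost.

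\section{Hardness for Large $m$}
In this section, we show that the constant $1-\ee^{-1/l}$ is optimal. Throughout, $l\geq2$ is fixed.

A \emph{Label Cover} instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, alphabets $\Sigma$ and $\Gamma$, and a possibly partial map $\pi_e:\Sigma\rightarrow\Gamma$ for every edge $e$. A labeling $A$ assigns labels from $\Sigma$ to $U$ and labels from $\Gamma$ to $V$. It satisfies $e=(u,v)$ if $\pi_e(A(u))=A(v)$. The \emph{value} of the instance is the largest fraction of edges that one labeling satisfies. We use the following result.

\medskip\noindent
\textbf{Fact (Moshkovitz and Raz \cite{mr}).} \emph{There is a constant $c_0>0$ such that, for $N^{-c_0}\leq\theta\leq1/2$, a 3SAT formula with $N$ clauses can be transformed into a Label Cover instance with}
\[
|E|\leq N^{1+o(1)}\,\mathrm{poly}(1/\theta),\qquad\log|\Sigma|\leq\mathrm{poly}(1/\theta),\qquad|\Gamma|\leq\mathrm{poly}(1/\theta).
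\]
\emph{Its value is $1$ if the formula is satisfiable, and at most $\theta$ otherwise. The transformation takes time polynomial in $N$ and $2^{\mathrm{poly}(1/\theta)}$.}

\medskip
Our reduction has one integer parameter $d\geq l$. We set
\[
K=6d^3,\qquad h=K^3,\qquad\theta=K^{-4},
\]
and build an instance of $\textbf{P.0}$ from a Label Cover instance as follows.

\paragraph{Items.} A \emph{bundle} is a tuple $g\in E^h$. For $p\in[h]$, let $u_p(g)\in U$ be the left endpoint of its $p$-th edge. An item is a triple $(g,\mathbf{a},j)\in E^h\times\Sigma^h\times[l]$. It proposes the label $a_p$ for $u_p(g)$, for every $p$, and carries the color $j$. The size bound is $k=|E|^h$, the number of bundles.

\paragraph{Probes.} A \emph{probe} is a triple $\omega=(g,p,e)$ sampled as follows. Choose $g\in E^h$ and $p\in[h]$ independently and uniformly, and then choose a uniform edge $e$ incident to $u_p(g)$. Since $u_p(g)$ is distributed in proportion to degree, $e$ is uniform on $E$. Moreover, given the vertex $u_p(g)$, the edge $e$ is independent of $(g,p)$. Let $\nu(v)=\deg(v)/|E|$ be the probability that the right endpoint of $e$ is $v$, and let $\mathcal{D}_v$ be the distribution of the probe conditioned on this event.

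\paragraph{Users.} Identify $\Gamma$ with a set of binary strings of length $\lceil\log_2|\Gamma|\rceil$. Let $\mathcal{X}$ be the family of colorings
\[
\chi:\Gamma\rightarrow[l],\qquad\chi(\gamma)=\alpha_0+\sum_i\alpha_i\gamma_i\pmod l,
\]
with one member for each choice of the coefficients modulo $l$. Then $|\mathcal{X}|\leq\mathrm{poly}(|\Gamma|)$. For uniform $\chi\in\mathcal{X}$, the values $\chi(\gamma)$ are uniform and pairwise independent. Indeed, if $\gamma\neq\gamma'$, then some $\alpha_i$ has coefficient $\pm1$ in $\chi(\gamma)-\chi(\gamma')$, so this difference is uniform, and $\alpha_0$ makes $\chi(\gamma)$ uniform independently of it. We create one user for every pair $(v,\chi)\in V\times\mathcal{X}$.

\paragraph{Utilities.} Let $z:\Gamma\rightarrow[d]$ and $t\in[d]$, and let $\omega=(g,p,e)$ be a probe. A set $S$ of items \emph{hits} $(\omega,\chi,z,t)$ if it contains an item $(g,\mathbf{a},j)$, with the same bundle $g$, such that $\gamma=\pi_e(a_p)$ is defined and
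\[
\chi(\gamma)=j\qquad\text{and}\qquad z(\gamma)=t.
\]
Draw $z$ uniformly from $[d]^\Gamma$ and $\omega_1,\cdots,\omega_d$ from $\mathcal{D}_v$, all independently, and define
\[
\phi_{v,\chi}(S)=\Pr\big[S\text{ hits }(\omega_t,\chi,z,t)\text{ for some }t\in[d]\big],\qquad f_{v,\chi}=\frac{\nu(v)}{|\mathcal{X}|}\,\phi_{v,\chi}.
\]
Each $f_{v,\chi}$ is a weighted coverage function on the universe of tuples $(z,\omega_1,\cdots,\omega_d)$. With $v\sim\nu$ and an independent uniform $\chi\in\mathcal{X}$, the objective is
\[
\Phi(S_1,S_2,\cdots)=\E_{v,\chi}\big[\max_j\phi_{v,\chi}(S_j)\big]\leq1.
\]

\begin{lemma}\label{lem:yes}
If the Label Cover instance has value $1$, then $\OPT=1$.
\end{lemma}
\emph{Proof:} Let $A$ satisfy all edges. For $j\in[l]$, let $S_j$ contain, for each bundle $g$, the item $(g,\mathbf{a},j)$ with $a_p=A(u_p(g))$ for all $p$. Then $|S_j|=k$. Consider a user $(v,\chi)$ and put $j=\chi(A(v))$. For each probe $(g,p,e)$ in the support of $\mathcal{D}_v$, the item of $S_j$ with bundle $g$ has $\pi_e(a_p)=A(v)$. Hence, in every outcome $(z,\omega_1,\cdots,\omega_d)$, the set $S_j$ hits $(\omega_t,\chi,z,t)$ for $t=z(A(v))$. Thus $\phi_{v,\chi}(S_j)=1$. $\Box$

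\medskip
When the value is small, we must show that no candidate can specialize in a part of the users. The bundles will prevent it from favoring particular vertices $v$, and the low value will prevent it from favoring particular colorings $\chi$. Let
\[
\beta=1-\Big(1-\frac1{ld}\Big)^d.
\]

\begin{lemma}\label{lem:no}
If the Label Cover instance has value at most $\theta$, then every set $S$ of at most $k$ items satisfies
\[
\E_{v,\chi}\big[(\phi_{v,\chi}(S)-\beta)^+\big]\leq\frac{3d}{K}.
\]
\end{lemma}
\emph{Proof:} Call a bundle \emph{heavy} if more than $K$ items of $S$ have that bundle. Let $S_g$ be the set of items of $S$ with bundle $g$ if $g$ is not heavy, and let $S_g=\emptyset$ otherwise. Put $x(g)=|S_g|$ and $\bar x=\E_g[x(g)]$. Since $|S|$ is at most the number of bundles,
\[
\Pr_g[g\text{ is heavy}]\leq1/K,\qquad\bar x\leq1,\qquad\E_g[x(g)^2]\leq K.
\]
For $v\in V$, with $(g,p,e)\sim\mathcal{D}_v$, define
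\begin{align*}
\psi(v)&=\Pr[g\text{ is heavy}],\\
\lambda(v)&=\E[x(g)],\\
\mu_v(\gamma,j)&=\E\big[\,|\{\mathbf{a}\mid(g,\mathbf{a},j)\in S_g,\ \pi_e(a_p)=\gamma\}|\,\big],
\end{align*}
and let $\mu_v(\gamma)=\sum_j\mu_v(\gamma,j)$. These quantities satisfy
\begin{equation}\label{eq:heavy}
\E_v[\psi(v)]\leq1/K\qquad\text{and}\qquad\sum_\gamma\mu_v(\gamma)\leq\lambda(v)\leq K.
\end{equation}

First, we show that $\lambda(v)$ is nearly constant. For $p\in[h]$ and $u\in U$, let $x_p(u)=\E_g[x(g)\mid u_p(g)=u]-\bar x$, and write $X_p=x_p(u_p(g))$ for a uniform bundle $g$. The variables $X_1,\cdots,X_h$ are independent with mean zero, and $\E[(x(g)-\bar x)X_p]=\E[X_p^2]$. Hence
\[
0\leq\E\Big[\Big(x(g)-\bar x-\sum_pX_p\Big)^2\Big]=\mathrm{Var}(x(g))-\sum_p\E[X_p^2],
\]
so $\sum_p\E[X_p^2]\leq K$. In a random probe, the right endpoint $v$ is independent of $g$ given $p$ and $u_p(g)$. Therefore $\lambda(v)-\bar x=\E[x_p(u_p(g))\mid v]$, where $p$ is now random as well. By Jensen's inequality,
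\begin{equation}\label{eq:load}
\E_v|\lambda(v)-\bar x|\leq\Big(\frac1h\sum_p\E[X_p^2]\Big)^{1/2}\leq\sqrt{K/h}=1/K.
\end{equation}

Second, we show that $\mu_v$ is spread over many labels. Define a random labeling $A$ as follows. For $v\in V$, let $A(v)$ be a label $\gamma$ that maximizes $\mu_v(\gamma)$. For $u\in U$, draw a uniform pair $(g,p)$ conditioned on $u_p(g)=u$. Then select at most one item of $S_g$, each with probability exactly $1/K$, which is possible since $|S_g|\leq K$. If $(g,\mathbf{a},j)$ is selected, set $A(u)=a_p$. If no item is selected, label $u$ arbitrarily.

For a uniform edge $e=(u,v)$, the pair $(g,p)$ drawn for $u$ and the edge $e$ together have the distribution of a probe. So the expected fraction of satisfied edges is at least $\E_v[\max_\gamma\mu_v(\gamma)]/K$. This fraction is at most $\theta$. With (\ref{eq:heavy}), we obtain
\begin{equation}\label{eq:spread}
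\E_v\Big[\sum_\gamma\mu_v(\gamma)^2\Big]\leq K\,\E_v\big[\max_\gamma\mu_v(\gamma)\big]\leq K^2\theta=1/K^2.
\end{equation}

Third, we bound the probability that a single probe is hit. For $t\in[d]$, define the following functions of $(v,\chi,z)$:
\[
y_t=\Pr_{\omega\sim\mathcal{D}_v}[S\text{ hits }(\omega,\chi,z,t)],\qquad Y_t=\sum_\gamma\mu_v(\gamma,\chi(\gamma))\,\mathbf{1}[z(\gamma)=t].
\]
Separating the heavy bundles and taking a union bound over $S_g$ gives $y_t\leq\psi(v)+Y_t$. Fix $v$, and let $\chi$ and $z$ be random. The summands of $Y_t$ are pairwise independent. The summand of $\gamma$ lies in $[0,\mu_v(\gamma)]$ and has mean $\mu_v(\gamma)/(ld)$. Therefore
\[
\E[Y_t\mid v]\leq\frac{\lambda(v)}{ld}\leq\frac1{ld}+|\lambda(v)-\bar x|,\qquad\mathrm{Var}(Y_t\mid v)\leq\sum_\gamma\mu_v(\gamma)^2.
\]
It follows that
\[
\Big(y_t-\frac1{ld}\Big)^+\leq\psi(v)+|\lambda(v)-\bar x|+\big|Y_t-\E[Y_t\mid v]\big|.
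\]
Each term on the right has expectation at most $1/K$. For the first two, this is (\ref{eq:heavy}) and (\ref{eq:load}). For the third, it follows from (\ref{eq:spread}) and the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{eq:probe}
\E_{v,\chi,z}\Big[\Big(y_t-\frac1{ld}\Big)^+\Big]\leq\frac3K.
\end{equation}

Finally, the $d$ probes are independent, so $\phi_{v,\chi}(S)=\E_z[1-\prod_t(1-y_t)]$. On $[0,1]^d$, the function $1-\prod_t(1-y_t)$ has all partial derivatives in $[0,1]$, and it equals $\beta$ when every $y_t$ is $1/(ld)$. Consequently,
\[
(\phi_{v,\chi}(S)-\beta)^+\leq\sum_{t\in[d]}\E_z\Big[\Big(y_t-\frac1{ld}\Big)^+\Big].
\]
Averaging over $(v,\chi)$ and applying (\ref{eq:probe}) proves the lemma. $\Box$

\medskip
Lemmas \ref{lem:yes} and \ref{lem:no} yield the following gap.

\begin{corollary}\label{cor:gap}
There is a constant $\kappa=\kappa(l)$ with the following property. Given a 3SAT formula with $N$ clauses and an integer $d$ with $l\leq d\leq N^{1/\kappa}$, one can construct in time $N^{d^\kappa}$ an instance of $\textbf{P.0}$ with $m\leq N^{1+o(1)}d^\kappa$ explicit weighted coverage functions such that:
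\begin{itemize}
\item if the formula is satisfiable, then $\OPT=1$;
\item otherwise, $\Phi(S_1,\cdots,S_d)\leq1-\ee^{-1/l}+\frac{3}{4d}$ for any $d$ sets of size at most $k$.
\end{itemize}
\end{corollary}
\emph{Proof:} Apply the construction to the instance of Moshkovitz and Raz with $\theta=K^{-4}$. For large enough $\kappa$, the condition $\theta\geq N^{-c_0}$ holds. The quantities $h$, $1/\theta$, $\log|\Sigma|$, $|\Gamma|$ and $|\mathcal{X}|$ are all at most $d^{O(1)}$. Hence $m=|V||\mathcal{X}|\leq N^{1+o(1)}d^{O(1)}$. There are $l(|E||\Sigma|)^h$ items, and the universe of each user has at most $d^{|\Gamma|}(h|E|^{h+1})^d$ elements. Each weight is a product of $O(d)$ explicit rational numbers. So the instance can be written down in time $N^{d^{O(1)}}$.

The satisfiable case is Lemma \ref{lem:yes}. In the other case, Lemma \ref{lem:no} gives
\[
\Phi(S_1,\cdots,S_d)\leq\beta+\sum_{j\in[d]}\E_{v,\chi}\big[(\phi_{v,\chi}(S_j)-\beta)^+\big]\leq\beta+\frac{3d^2}{K}=\beta+\frac1{2d}.
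\]
For $a=1/(ld)$ we have $0\leq\ee^{-a}-(1-a)\leq a^2/2$. Hence $\ee^{-1/l}-(1-a)^d\leq da^2/2\leq1/(8d)$, that is, $\beta\leq1-\ee^{-1/l}+1/(8d)$. $\Box$

\medskip
By the sparsification lemma \cite{ipz}, ETH implies that 3SAT with $N$ clauses cannot be decided in time $2^{o(N)}$. Suitable choices of $d$ now give our main hardness result.

\begin{theorem}\label{thm:hard}
Fix $l\geq2$, and consider $\textbf{P.0}$ with explicitly given weighted coverage functions. Let $|I|$ denote the input length.
\begin{enumerate}
\item For every constant $\epsilon>0$, achieving the ratio $1-\ee^{-1/l}+\epsilon$ is NP-hard.
\item Under ETH, for all constants $\epsilon,\zeta\in(0,1)$, no algorithm achieves the ratio $1-\ee^{-1/l}+\epsilon$ in time $2^{m^{1-\zeta}}\mathrm{poly}(|I|)$.
\item Under ETH, there is a constant $c=c(l)>0$ such that no polynomial-time algorithm achieves the ratio $1-\ee^{-1/l}+m^{-c}$ for all sufficiently large $m$.
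\end{enumerate}
\end{theorem}
\emph{Proof:} On the instances of Corollary \ref{cor:gap}, an algorithm with ratio at least $1-\ee^{-1/l}+1/d$ decides satisfiability. We evaluate its output and compare the value with $1-\ee^{-1/l}+\frac3{4d}$.

For the first two parts, take the constant $d=\max\{l,\lceil1/\epsilon\rceil\}$. The reduction runs in polynomial time, which proves the first part. It also has $m\leq N^{1+o(1)}$, so $2^{m^{1-\zeta}}\mathrm{poly}(|I|)=2^{o(N)}$, which proves the second part.

For the third part, take $d=\lceil N^{1/(3\kappa)}\rceil$ and $c=1/(6\kappa)$. For large $N$ we have $d\geq l$ and $d^\kappa\leq\sqrt N$, and there are at most $N^2$ users. Add users with zero utility until $m=N^2$. Then $m^{-c}\geq1/d$. The reduction and a polynomial-time algorithm together take time $N^{O(\sqrt N)}=2^{o(N)}$, contradicting ETH. $\Box$

\medskip
The theorem extends to randomized algorithms with guarantees in expectation, assuming $\mathrm{NP}\neq\mathrm{RP}$ in the first part and randomized ETH in the others. Indeed, since $\Phi\leq1$, on a satisfiable formula the output exceeds the comparison value with probability at least $1/(4d)$, so $O(d)$ repetitions suffice.

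\paragraph{Discussion on Algorithms with Extra Candidates}
One might hope to pass the threshold by storing more candidates than the optimal solution is allowed. Corollary \ref{cor:gap} rules this out, because its second case covers $d$ sets. By increasing $d$, the first two parts of Theorem \ref{thm:hard} hold for algorithms that return any constant number of candidates and are compared only with the best $l$. The third part holds even with $m^c$ candidates, since $m^c\leq d$ in its proof. Thus, unless $\mathrm{P}=\mathrm{NP}$, no constant number of efficiently computed candidates guarantees a larger constant fraction of the best pair's value than the single set $G_k$ does.

Theorems \ref{thm:alg} and \ref{thm:hard} determine the leading constant exactly, and under ETH they place the best polynomial-time gain over it between $\Omega(\sqrt{\log m/m})$ and $m^{-c}$. We have not determined the exponent of this lower-order term.

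\end{document}
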